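# A RANDOMISED AFFINE SCALING INTERIOR POINT ALGORITHM FOR NONLINEAR CONSTRAINED OPTIMISATION IN FIXED DIMENSION

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the minimisation of a nonconvex function of $n$ nonnegative variables subject to $m$ nonlinear equations. We assume that the feasible set is nonempty and bounded, that the Mangasarian–Fromovitz condition holds on it, that first derivatives are Lipschitz continuous, and that bounds on the associated constants are known. Strict complementarity is not assumed. An affine scaling backtracking iteration is combined with a randomised nonmonotone search in nested trust regions. The algorithm always ends at a strictly positive $\epsilon$-KKT point. If $d=n-m\ge2$, its expected number of evaluations is $O(\epsilon^{-\alpha_d})$, where $\alpha_d=\min\{d/4,\,2d/(d+4)\}$ and the constant depends on the dimension. For every $d\ge3$ this exponent is smaller than the best one known to us, even for a box. For $d\ge9$ we prove that no randomised algorithm has a smaller exponent.

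## 1. Introduction

This paper concerns the global convergence of interior methods for the problem

$$\min f(x)\quad\text{s.t.}\quad c(x)=0,\quad x\ge0,\tag{1.1}$$

where $f:\mathbb R^n\to\mathbb R$ and $c:\mathbb R^n\to\mathbb R^m$ are continuously differentiable. Zhu [15] extended the affine scaling of Coleman and Li [6] to (1.1). The main theorem of that paper [15, Theorem 3.10] asserts that

$$\liminf_{k\to\infty}\{\|P_k\bar g_k\|+\|c_k\|\}=0,\tag{1.2}$$

where $P_k\bar g_k$ is the scaled projected gradient. It assumes that the iterates stay in a compact set on which the data are $C^2$ and the Jacobian has full rank. It also assumes bounded model Hessians and strict complementarity at every limit point. It gives no rate.

Much is now known about rates. With Lipschitz first derivatives and a bounded penalty parameter, $O(\epsilon^{-2})$ evaluations suffice to reach accuracy $\epsilon$ [5]. No better bound can be independent of the dimension [4]. Recent $O(\epsilon^{-3/2})$ bounds, such as [7] for equality constraints and [11] for affine scaling with bounds, require Lipschitz second derivatives.

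In fixed dimension, better exponents are known for the cube $[0,1]^d$. Vavasis [13] obtained $2d/(d+2)$. Bubeck and Mikulincer [3] lowered this to $2(d-1)/(d+1)$, up to a logarithmic factor. For $d=2$ the optimal exponent is $1/2$ [3, 10, 13]. For fixed $d\ge3$ we know of no better upper bound and of no lower bound with exponent above $1/2$.

We prove that the residual in (1.2) can be reduced to $\epsilon$ with $O(\epsilon^{-\alpha_d})$ expected evaluations, where $d\ge2$ bounds the dimension of the feasible set and

$$\alpha_d=\min\Big\{\frac d4,\ \frac{2d}{d+4}\Big\}.$$

| $d$ | 2 | 3 | 4 | $\ge5$ |
|---|---|---|---|---|
| Earlier exponent, for the cube | $1/2$ | $1$ | $6/5$ | $2-4/(d+1)$ |
| $\alpha_d$, for (1.1) | $1/2$ | $3/4$ | $1$ | $2-8/(d+4)$ |

We assume a bounded feasible set, Lipschitz first derivatives and an error bound for the constraints, with known constants. Nothing is assumed about the iterates, second derivatives or strict complementarity. The algorithm is randomised and differs from that of [15]. We also prove that $\alpha_d$ is optimal for $d\ge9$, already on the cube.

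Several ingredients are borrowed. The scaled direction and its dual multiplier follow Hager and Zhang [9]. Combining a grid with descent is due to Vavasis [13], and sampling before a local search to Aldous [2]. Adding a small multiple of a distance is Ekeland's device [8], and a related condition underlies the traps of [3, 10]. The lower bound uses a hidden monotone path, as in [3, 13, 14], and a resampling argument in the manner of Aaronson [1]. The new elements are a recursion that makes Aldous's idea work with inexact cell values and nonlinear constraints, and a hierarchy of paths hidden inside one another.

Section 2 describes the algorithm. Section 3 proves its convergence and rate, and Section 4 proves the lower bound.

## 2. Algorithm

Let $g=\nabla f$, let $A=[\nabla c_1,\dots,\nabla c_m]$, and let $\mathcal F$ be the feasible set. An *evaluation* supplies $f,c,g,A$ at one point. The algorithm works in a box $X=[0,b]^n$ and uses constants $L\ge1$ and $d\ge2$, specified in Assumptions H1–H3 below. Put

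$$\rho=4L^2,\qquad \Lambda=(1+\rho)L,\qquad \phi(x)=f(x)+\rho\|c(x)\|.$$

For $x>0$ and $\lambda\in\mathbb R^m$, write $z=g(x)-A(x)\lambda$ and $z_i^\pm=\max\{\pm z_i,0\}$. Define

$$r(x,\lambda)^2=\sum_{i=1}^n\frac{x_iz_i^2}{x_i+z_i^+}.$$

We call $(x,\lambda)$ an *$\epsilon$-KKT pair* if $0<x\in X$, $\|\lambda\|\le\rho$, $\|c(x)\|\le\epsilon$ and $r(x,\lambda)\le\epsilon$.

The weighted least squares multiplier of [15] is a stationary point of the convex function $\lambda\mapsto\sum_i\{x_i(z_i^+)^2+(z_i^-)^2\}$. Thus $\|P(x)\bar g(x)\|^2$ is the minimum of this function. Termwise comparison gives

$$\|P(x)\bar g(x)\|^2\le\max\{1,\|x\|_\infty+\|z\|_\infty\}\,r^2,\qquad \|\min\{x,z\}\|^2\le2r^2.\tag{2.1}$$

So an $\epsilon$-KKT pair makes both the residual in (1.2) and the usual KKT residual $O(\epsilon)$.

**The local iteration.** At $x>0$ we take one of two steps.

- If $\|c\|>\epsilon$, take the *vertical step* $s=p/2$, where $p$ solves
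$$\min\|c+A^Tp\|\quad\text{s.t.}\quad\|p\|\le L\|c\|,\quad x+p\ge0.$$
- Otherwise let $\lambda$ solve the convex problem
$$\min_{\|\lambda\|\le\rho}\ \lambda^Tc+\sum_{i=1}^n\int_0^{z_i}\frac{x_it}{x_i+t^+}\,dt.\tag{2.2}$$
If $r=r(x,\lambda)\le\epsilon$, **stop the whole algorithm** and output $(x,\lambda)$. If not, put $p_i=-x_iz_i/(x_i+z_i^+)$. Take the *horizontal step* $s=t\epsilon p/r$, where $t$ is the first of $1,\frac12,\frac14,\dots$ with $\phi(x+s)\le\phi(x)-t\epsilon^2/2$.

**Cells and probes.** A *cell* of width $w=2^{-i}b$ is a closed cube of the uniform subdivision of $X$ with that width. Two cells of equal width are *neighbours* if they intersect. A *tilted merit function* is a function $\psi$ such that $\psi-\phi$ is an explicitly known convex function with Lipschitz constant at most $\epsilon/4$. The tolerance $\delta$ is set below.

To *probe* a cell $Q$ with centre $u$ and width $w$ for $\psi$, minimise

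$$f(u)+g(u)^T(y-u)+\rho\|c(u)+A(u)^T(y-u)\|+(\psi-\phi)(y)$$

over those $y\in Q$ with $\|c(u)+A(u)^T(y-u)\|\le13\delta/4$. If there is no such $y$, put $v(Q)=+\infty$. Otherwise choose a minimiser $\hat y$ by a fixed rule, and put $y_Q=\hat y+w(u-\hat y)$ and $v(Q)=\psi(y_Q)$.

**Covers.** For a ball $B$ of radius $\Delta\ge w$, the list $\operatorname{Cover}(B,w)$ is built as follows.

1. Start with the cells that meet $B$ and have the least width $h\ge\min\{\Delta,b\}$.
2. A cell of width $h$ and centre $u$ *survives* if it meets $B$ and $\|c(u)\|\le4\delta+L\sqrt n\,h$. While $h>\sqrt w$, split the survivors into cells of half the width and test these.
3. Inside each final survivor, with centre $u$, list the cells of width $w$ that meet $B$ and whose centre $u'$ satisfies $\|c(u)+A(u)^T(u'-u)\|\le4\delta+Lnw$. This needs no further evaluation.

**Algorithm.** *Initialisation step.* Let $w_0$ be the largest cell width not exceeding $\epsilon^{\min\{1/2,\,4/(d+4)\}}$. Set

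$$\delta=L(\epsilon+nw_0^2),\qquad w_j=8^{-j}w_0,\qquad\eta_j=2\Lambda nw_j^2.$$

We take $\epsilon$ so small that $8L^3\delta\le1$ and $3L\delta\le w_0\le1/4$. If $d\ge4$, put $J=0$. Otherwise let $J$ be the largest integer with $w_J\ge3L\delta$. Set

$$\theta_0=0,\quad\Delta_0=\sqrt n\,b,\qquad\theta_j=2^{-j-2}\epsilon,\quad\Delta_j=2\eta_{j-1}/\theta_j\quad(1\le j\le J).$$

Pick a cell of $\operatorname{Cover}(B(0,\Delta_0),w_0)$. Probe the cells of width $w_0$ for $\phi$, in order of distance from it, until one yields a point $x_0$. Call $\operatorname{Search}(0,x_0,\phi,X)$.

*Main step:* $\operatorname{Search}(j,x,\psi,U)$.

1. If $j=J+1$, repeat the local iteration from $x$. Return the first new iterate $y$ with $y\notin U$ or $\psi(y)\le\psi(x)-2\eta_J$.
2. Put $\psi'=\psi+\theta_j\|\cdot-x\|$. Let $\mathcal Q$ consist of the cells of $\operatorname{Cover}(B(x,\Delta_j),w_j)$ contained in $U$, and let $U'$ be their union.
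3. Draw $\lceil|\mathcal Q|^{1/2}\rceil$ cells of $\mathcal Q$ independently and uniformly, and probe them for $\psi'$. Let $x^1$ minimise $\psi'$ among $x$ and the points found. Call $Q\in\mathcal Q$ *low* if $v(Q)<\psi'(x^1)$.
4. Put $x^2=\operatorname{Search}(j+1,x^1,\psi',U')$. If $x^2\notin U'$, return $x^2$.
5. Take a cell of $\mathcal Q$ containing $x^2$. By probing neighbours, find its connected component $\mathcal C$ among the low cells. Let $U''$ be the union of $\mathcal C$. Let $x^3$ minimise $\psi'$ among $x^2$ and the points $y_Q$, $Q\in\mathcal C$.
6. Return $\operatorname{Search}(j+1,x^3,\psi',U'')$.

REMARK 1. Step (5) is nonmonotone. It may climb above the current merit value, up to the reference value $\psi'(x^1)$. This allows it to follow a curved valley with steps of length about $w_j$ instead of $\epsilon$.

REMARK 2. Only evaluations are counted. The subproblems are convex and are taken to be solved exactly.

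## 3. Convergence analysis

ASSUMPTION H1. The set $\mathcal F$ is nonempty and contained in $[0,b-1]^n$. On $X$, both $g$ and $A$ are bounded in norm by $L$ and are $L$-Lipschitz.

ASSUMPTION H2. For all $x\in X$, $\operatorname{dist}(x,\mathcal F)\le L\|c(x)\|$.

ASSUMPTION H3. There is a $C_0$ such that, for $0<w\le\Delta$, the part of $\mathcal F$ in any ball of radius $\Delta$ can be covered by $C_0(\Delta/w)^d$ balls of radius $w$.

Constants in $O(\cdot)$ in this section depend only on $n,d,b,L,C_0$.

These assumptions hold with $d=\max\{2,n-m\}$ if $\mathcal F$ is nonempty and bounded, $g$ and $A$ are locally Lipschitz, and the Mangasarian–Fromovitz condition holds on $\mathcal F$. Indeed, by Robinson's theorem [12], that condition gives $\operatorname{dist}(x,\mathcal F)\le\text{const}\cdot\|c(x)\|$ for $x\ge0$ near each feasible point. Compactness then gives H2. The condition also makes $A$ of full column rank on $\mathcal F$. So $\mathcal F$ lies in finitely many Lipschitz graphs over $(n-m)$-dimensional subspaces, which gives H3.

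The proof in [15] treats the multiplier estimates as bounded, and H2 plays that role here. Full rank of $A$ alone does not ensure that a KKT point exists. An example is $f=x_1$ with $c=x_2+x_3-(x_1-1)^3(2-x_1)^3$.

Call $x$ *admissible* if $0<x\in X$ and $\|c(x)\|\le4\delta$.

LEMMA 3.1. *At an admissible $x$ the local iteration uses $O(1)$ evaluations. It either outputs an $\epsilon$-KKT pair or produces an admissible point $x+s$ with*

$$\|s\|\le2L\delta,\qquad\|c(x+s)\|\le3\delta,\qquad\psi(x+s)\le\psi(x)-\frac{\epsilon^2}{8\Lambda}$$

*for every tilted merit function $\psi$.*

PROOF. A vertical step has length at most $L\|c\|/2\le2L\delta$ and keeps $x$ positive. For a horizontal step, $x+p>0$ and $\|p\|^2\le-z^Tp=r^2$. So each trial point is positive and $\|s\|\le t\epsilon\le2L\delta$. By H2 all these points are within $6L\delta\le1$ of $\mathcal F$, and hence lie in $X$.

Since $\psi-\phi$ is $(\epsilon/4)$-Lipschitz, the last assertion will follow from

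$$\phi(x)-\phi(x+s)\ge\max\{\epsilon\|s\|/2,\ \epsilon^2/(4\Lambda)\}.\tag{3.1}$$

In the vertical subproblem, the displacement to a nearest feasible point is allowed. Hence $\|c+A^Tp\|\le L^3\|c\|^2/2$. As $L^3\|c\|\le1/2$,

$$\|c(x+s)\|\le\tfrac12\|c\|+\tfrac14L^3\|c\|^2+\tfrac18L^3\|c\|^2\le\tfrac34\|c\|\le3\delta.$$

The objective increases by at most $L^2\|c\|/2$. So $\phi$ decreases by at least $L^2\|c\|/2\ge\max\{\|s\|,\epsilon/2\}$, which gives (3.1).

For the horizontal step, the gradient of the objective in (2.2) is $c+A^Tp$. Optimality on the ball gives $\lambda^T(c+A^Tp)=-\rho\|c+A^Tp\|$. Therefore

$$g^Tp+\rho\|c+A^Tp\|-\rho\|c\|=z^Tp-\lambda^Tc-\rho\|c\|\le-r^2.$$

By convexity of the norm and H1,

$$\phi(x+s)\le\phi(x)-t\epsilon r+\Lambda t^2\epsilon^2/2.$$

Since $r>\epsilon$, every $t\le1/\Lambda$ is accepted. The accepted value thus satisfies $t\ge1/(2\Lambda)$, and (3.1) follows. Finally, $\|c(x+s)\|\le\epsilon+L\epsilon\le3\delta$. ∎

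LEMMA 3.2. *Let $Q$ have width $w_j$. A probe of $Q$ uses at most two evaluations, and any point $y_Q$ that it yields is admissible. If $y\in Q$ and $\|c(y)\|\le3\delta$, then $v(Q)\le\psi(y)+\eta_j$.*

PROOF. On $Q$ the linearisation error of $c$ is at most $Lnw_j^2/8\le\delta/8$. The error of the model of $\psi$ is at most $\Lambda nw_j^2/8$. The point $y_Q$ is interior to $Q$, and $\|y_Q-\hat y\|\le\sqrt n\,w_j^2/2$. Hence

$$\|c(y_Q)\|\le13\delta/4+\delta/8+\delta/2<4\delta.$$

The given $y$ is feasible in the probe, so $\psi(\hat y)\le\psi(y)+\Lambda nw_j^2/4$. As $\psi$ is $2\Lambda$-Lipschitz, $\psi(y_Q)\le\psi(\hat y)+\Lambda nw_j^2$. ∎

LEMMA 3.3. *Let $\delta\le w\le1/4$, and let $B$ have radius $\Delta$ with $w\le\Delta=O(1)$. Then $\operatorname{Cover}(B,w)$ includes every cell of width $w$ containing a point $y\in B$ with $\|c(y)\|\le4\delta$. It has $O((\Delta/w)^d)$ members, each within $O(w)$ of $\mathcal F$. It is built with $O((\Delta/w)^{d/2})$ evaluations.*

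PROOF. Every width $h$ that occurs satisfies $w\le h\le2\Delta$. Every tested cell containing $y$ survives, because $c$ is $L$-Lipschitz. On a final survivor the linearisation error is at most $Lnh^2/8\le Lnw/8$. A cell of width $w$ containing $y$ has $\|c(u')\|\le4\delta+L\sqrt n\,w/2$, so it is listed.

Conversely, by H2, survivors of width $h$ are within $O(h)$ of $\mathcal F$, and listed cells are within $O(w)$ of $\mathcal F$. Apply H3 to a ball of radius $O(\Delta)$. It shows that there are $O((\Delta/h)^d)$ survivors of width $h$ and $O((\Delta/w)^d)$ listed cells. Summing over the dyadic widths $h>\sqrt w$ gives

$$O\big(1+(\Delta/\sqrt w)^d\big)=O\big((\Delta/w)^{d/2}\big)$$

evaluations. ∎

Lemma 3.3 applies to every cover in the algorithm. This is clear for $j=0$. If $1\le j\le J$, then $d<4$, so $\epsilon\le w_j\le w_0\le\sqrt\epsilon$. Hence

$$1\le\Delta_j/w_j=1024\Lambda n\,2^jw_j/\epsilon=O(4^{-j}\epsilon^{-1/2}),\qquad\Delta_j=O(1).\tag{3.2}$$

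Since $\sum_j\theta_j\le\epsilon/4$, every function passed to Search is a tilted merit function.

LEMMA 3.4. *Consider a call $\operatorname{Search}(j,x,\psi,U)$ with $x\in U$ admissible. After finitely many evaluations it either stops the algorithm or returns an admissible point $y$. In the latter case $j\ge1$ and*

(a) *$\|c(y)\|\le3\delta$, $\operatorname{dist}(y,U)\le2L\delta$ and $\psi(y)\le\psi(x)$;*

(b) *if $y\in U$, then $\psi(y)\le\psi(x)-2\eta_{j-1}$.*

PROOF. We use downward induction on $j$. For $j=J+1$ the claim follows from Lemma 3.1.

Let $j\le J$. The set $U$ is a union of cells of width $w_j$. By Lemma 3.3,

$$U'\text{ contains every admissible point of }U\cap B(x,\Delta_j).\tag{3.3}$$

So $x^1\in U'$ is admissible, and the induction hypothesis applies in Step (4).

We claim that the returned point $y$ lies outside $U'$. This is immediate if it is returned in Step (4). Otherwise $x^2\in U'$, and (b) gives $\psi'(x^2)\le\psi'(x^1)-2\eta_j$. By Lemma 3.2, each cell of $\mathcal Q$ containing $x^2$ is low. Step (5) is therefore well defined, and $x^3\in U''$ is admissible.

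Suppose that the point $y$ from Step (6) lies in some $Q\in\mathcal Q$. As $\psi'(y)\le\psi'(x^3)\le\psi'(x^2)$, the cell $Q$ is low. As $\operatorname{dist}(y,U'')\le2L\delta<w_j$, it meets a cell of $\mathcal C$. Hence $Q\in\mathcal C$ and $y\in U''$. Now (b) and Lemma 3.2 give

$$v(Q)\le\psi'(y)+\eta_j\le\psi'(x^3)-\eta_j,$$

contrary to the choice of $x^3$. This proves the claim.

In either case $\psi(y)+\theta_j\|y-x\|=\psi'(y)\le\psi(x)$. Part (a) follows, since $U''\subset U'\subset U$. If $y\in U$, then (3.3) forces $\|y-x\|>\Delta_j$. For $j\ge1$ this gives (b). For $j=0$ we have $y\in U=X$ and $\Delta_0=\operatorname{diam}X$, so no return is possible. ∎

LEMMA 3.5. *Conditionally on its input, a call at level $j\le J$ uses $O((\Delta_j/w_j)^{d/2})$ evaluations in expectation, apart from those of its recursive calls.*

PROOF. Let $N=|\mathcal Q|$ and $K=\lceil\sqrt N\rceil$. The values $v(Q)$ are determined by the input. Imagine one further independent draw in Step (3). By symmetry, its value is strictly below the other $K$ values with probability at most $1/(K+1)$. So the expected number of low cells is at most $N/(K+1)\le\sqrt N$. Step (5) makes at most $3^n$ probes per low cell. Lemmas 3.2 and 3.3 complete the proof. ∎

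The first main result follows from these lemmas.

THEOREM 3.6. *Let Assumptions H1–H3 hold with $d\ge2$, and let $\epsilon$ be sufficiently small. For every outcome of its random choices, the algorithm evaluates only at strictly positive points and ends with an $\epsilon$-KKT pair. The expected number of evaluations is $O(\epsilon^{-\alpha_d})$.*

PROOF. By Lemma 3.3, the initial cover is nonempty and the cell picked from it is within $O(w_0)$ of $\mathcal F$. By Lemma 3.2, any cell meeting $\mathcal F$ yields a point. So an admissible $x_0$ is found after $O(1)$ probes. Termination follows from Lemma 3.4. Evaluations occur only at cell centres, points $y_Q$ and local trial points, all of which are positive.

There are at most $2^j$ calls at level $j$. By Lemma 3.1, a call at level $J+1$ costs $O(w_J^2/\epsilon^2)$. By Lemma 3.5, the expected total is

$$O\Big(w_0^{-d/2}+\sum_{j=1}^J2^j(\Delta_j/w_j)^{d/2}+2^Jw_J^2/\epsilon^2\Big).$$

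If $d\ge4$, then $J=0$ and $w_0$ has order $\epsilon^{4/(d+4)}$. Both remaining terms are $O(\epsilon^{-2d/(d+4)})$.

If $2\le d<4$, the first term is $O(\epsilon^{-d/4})$. By (3.2), the $j$-th term of the sum is $O(2^{-j}\epsilon^{-d/4})$. Finally, $w_J=O(\epsilon)$ and $8^J\le\epsilon^{-1/2}$, so the last term is $O(\epsilon^{-1/6})$. ∎

COROLLARY 3.7. *Under the assumptions of Theorem 3.6, let $(x_k,\lambda_k)$ be the output for $\epsilon=2^{-k}$, for all large $k$. Then, for every outcome,*

$$\lim_{k\to\infty}\{\|P_k\bar g_k\|+\|c_k\|\}=0.$$

*The sequence is bounded and all its limit points are KKT pairs. The expected total number of evaluations needed to bring this residual below $\epsilon$ is $O(\epsilon^{-\alpha_d})$.*

PROOF. We have $x_k\in X$ and $\|\lambda_k\|\le\rho$. Apply (2.1), and sum the geometric series of costs. ∎

## 4. Sharpness of the convergence rate

A point of a cube is *$\epsilon$-stationary* for $f$ if the derivative of $f$ along every feasible unit direction is at least $-\epsilon$.

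Minimising $f(u)$ on $[0,1]^d$ is the instance of (1.1) with $x=(u,u')$ and $c_i=u_i+u_i'-1$. Here $\partial_if=z_i-z_i'$. Given an $\epsilon$-KKT pair, replace $u_i$ by $0$ if $u_i\le2\epsilon$, and by $1$ if $u_i'\le2\epsilon$. By (2.1), the resulting point is $O(\epsilon)$-stationary. So Theorem 3.6 applies to the cube, and it suffices to prove a lower bound there.

We construct a valley that repeatedly opens into a chamber with a random exit. A thinner valley leads to the exit, and it is built in the same way. Notation in the rest of this section is local.

Fix $d\ge9$ and $J\ge1$. Put $k=d-1$ and $q=2k/(k+3)$, so that $\sqrt2<q<2$. For a large integer $s$, let

$$T_j=2^{\lfloor q^js\rfloor},\qquad R_j=T_{j+1}^{1/2},\qquad Z_j=R_j^{k/(k-1)}.$$

Constants now depend only on $d$ and $J$. We write $\asymp$ for equality up to such constants, and $\ll$ when the ratio tends to zero as $s\to\infty$. Then

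$$R_j\ll Z_j\ll T_j\ll R_{j+1},\qquad T_j^k\asymp R_j^{k+3}.\tag{4.1}$$

The relation $T_j\ll R_{j+1}$ uses $q^2>2$.

Fix a smooth $\sigma:\mathbb R\to[0,1]$ that is $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$, with $\sigma'>0$ on $(0,1)$. In any dimension, put

$$b(y)=\sigma(2-\|y\|),\qquad\langle y\rangle=(1+\|y\|^2)^{1/2}.$$

Fix also smooth functions $0\le\beta\le1$ and $\hat D\ge0$ on $[0,16]$ such that

- $\beta=1$ on $[2,3]\cup[13,14]$, and $\beta=0$ on $[0,1]\cup[4,12]\cup[15,16]$;
- $\hat D=0$ on $[0,2]\cup[14,16]$, and $\hat D(u)=2u$ on $[3,13]$.

We use coordinates $(t,y)\in\mathbb R\times\mathbb R^k$, call $t$ the time, and write $y=(y_1,y')$. A *channel* consists of an axis $\gamma(t)$, a cut-off $\chi(t,y)$ and a floor $P(t,y)$. For a function $D(t)$ it defines

$$V[D](t,y)=(1-\chi(t,y))D(t)+\chi(t,y)P(t,y-\gamma(t)).$$

A channel of level $j$ is *plain* at times when $\gamma=0$, $\chi=b(y/R_j)$ and $P=0$. Each channel of level $j$ has an *active interval* of length $8T_{j+1}$, outside which it is plain. A channel of level $0$ is always plain.

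For $j\ge1$, abbreviate $T_j,R_j,Z_j$ to $T,R,Z$. Divide the active interval into *stages* of length $16T$, and attach an *anchor* in $\mathbb R^k$ to each stage endpoint. The first and last anchors are $0$. The others are uniform in the ball of radius $T$.

In a stage with anchors $\zeta,\zeta^+$, measure $t$ from its start and put $u=t/T$. Draw

- $\tau$ uniformly from $[8T,9T]$;
- $\xi$ uniformly from the ball of radius $Z$ in $\mathbb R^{k-1}$;
- an *inner channel* of level $j-1$ with active interval $[4T,12T]$.

All draws are independent. With $h(t)=\int_0^t\sigma(v/R)\,dv$, define the axis by

$$\gamma(t)=(1-\sigma(u-11))\big[\zeta+\big(h(t-\tau),\ \sigma(u-7)\xi\big)\big]+\sigma(u-11)\zeta^+.$$

Define the *chamber* by

$$a(t,y)=\sigma(11-u)\,b\Big(\frac{y_1-\zeta_1}{r_1(t)}\Big)\,b\Big(\frac{y'-\zeta'}{r_2(t)}\Big),$$

$$r_1=\tfrac R4+\big(4R-\tfrac R4\big)\sigma(u-6),\qquad r_2=\tfrac R4+\big(2Z-\tfrac R4\big)\sigma(u-6).$$

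Finally, with $D_0(t)=T\hat D(u)$, set

$$\chi=1-(1-a)\Big(1-b\Big(\frac{y-\gamma(t)}R\Big)\Big),\qquad P=\beta(u)\langle y\rangle+V^{\rm inner}[D_0].$$

For $u\le6$ the support of $a$ lies in $\|y-\gamma\|<R$, and for $u\ge11$ we have $a=0$. In both ranges $\chi=b((y-\gamma)/R)$. Near the ends of a stage, $P=0$ and $\gamma$ equals the anchor. Hence the stages join smoothly.

LEMMA 4.1. *Consider any outcome of a channel of level $j\le J$. On an interval containing its active interval, let $D$ have slope $2$ and satisfy $T_{j+1}\le D\le30T_{j+1}$. On that interval, $\chi$ is supported in $\|y\|=O(T_j)$, and $V=V[D]$ satisfies*

$$|V|=O(T_{j+1}),\qquad\|\nabla V\|=O(R_j),\qquad\|\nabla^2V\|=O(1).$$

*Moreover, $\|\nabla(V-t)\|$ is bounded below by a positive constant.*

PROOF. At a plain time the upper bounds are immediate, and $\partial_t(V-t)=1-2b(y/R_j)$. If this has modulus below $1/2$, then $b\in[1/4,3/4]$. The radial derivative in $y$ is then at least a constant multiple of $D/R_j\ge R_j$. This settles plain times, and in particular $j=0$. We proceed by induction within a stage.

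*Upper bounds.* By induction and (4.1),

$$P=\beta\langle y\rangle+D_0\qquad\text{for }\|y\|\ge R/2.\tag{4.2}$$

For $\|y\|\le2R$ we have $P=O(T)$, $\nabla P=O(R_{j-1})$ and $\nabla^2P=O(1)$. This follows by induction for $u\in[4,12]$. For other $u$ it follows from

$$P=\beta\langle y\rangle+(1-b(y/R_{j-1}))D_0.\tag{4.3}$$

Values of $P$ with $\|y\|>2R$ matter only for $u\in[6,11]$, where they equal $D_0$. Also $\gamma=O(T)$, $\dot\gamma=O(1)$ and $\ddot\gamma=O(1/R)$, while $\nabla\chi=O(1/R)$ and $\nabla^2\chi=O(1/R^2)$. Since $D=O(R^2)$, the stated upper bounds follow.

*The floor.* We show that $\nabla(P-t)$ is bounded away from zero for $\|y\|\le R$. For $u\in[4,12]$ this is the induction hypothesis. Otherwise use (4.3). Both of its terms are radially nondecreasing, and $\partial_t(\beta\langle y\rangle)=O(R/T)=o(1)$.

If $\|y\|\le R_{j-1}$ or $u\notin[2,14]$, then $\partial_t(P-t)=-1+o(1)$. In the remaining cases, either $\beta=1$ and the radial derivative is at least $1/2$, or $u\in[3,13]$ and the argument for plain times applies.

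The shear $(t,y)\mapsto(t,y-\gamma(t))$ and its inverse have bounded first derivatives. The lower bound therefore holds where $\|y-\gamma\|\le R$. From now on let $\|y-\gamma\|>R$, so that (4.2) applies.

*The case $u\notin[6,11]$.* Use the sheared coordinates and write $b=b(y/R)$. Then

$$V=D-b\,(D-D_0-\beta\langle y\rangle),\qquad\partial_t(V-t)=1+b(\dot D_0-2)+o(1).$$

The radial derivative is the sum of two nonnegative terms,

$$\|\nabla_yb\|\,(D-D_0-\beta\langle y\rangle)\qquad\text{and}\qquad b\beta\|y\|/\langle y\rangle.$$

Fix a small $b_0>0$, depending only on $\hat D$.

- If $b<b_0$, the time derivative is at least $1/2$.
- If $b_0\le b\le1-b_0$, the first radial term has order $R$.
- If $b>1-b_0$ and $\beta=1$, the second radial term is at least $1/2$.
- If $b>1-b_0$ and $\beta\ne1$, then $\dot D_0\in\{0,2\}$, and the time derivative has modulus at least $1/2$.

*The case $u\in[6,11]$.* Here $V=D-\chi(D-D_0)$, and $D-D_0$ is a positive constant. It suffices to find $v=O(1)$ such that $a$ and $b((y-\gamma)/R)$ both have nonpositive derivative along $(1,v)$. The derivative of $V-t$ along $(1,v)$ is then at least $1$.

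Suppose first that $u\le7$ or $\|y-\gamma\|>2R$. Take

$$v=\big((y_1-\zeta_1)\dot r_1/r_1,\ (y'-\zeta')\dot r_2/r_2\big)$$

on the support of $a$, and $v=0$ elsewhere. Along this direction the last two factors of $a$ have zero derivative, and the first is nonincreasing. For $u\le7$ we have $\gamma=\zeta$ and $v^T(y-\zeta)\ge0$, which deals with $b((y-\gamma)/R)$.

If instead $u>7$ and $\|y-\gamma\|\le2R$, take $v=\dot\gamma$. Then $b((y-\gamma)/R)$ has zero derivative. The last factor of $a$ is locally $1$. Its middle factor is nonincreasing, because $y_1-\zeta_1\ge-2R$ and $\dot\gamma_1\ge0$. ∎

We next quantify how hard a channel is to predict. A channel of level $0$ has one *mark*, which is empty. At level $j\ge1$, a mark consists of a stage in the first quarter of the active interval, together with a mark of its inner channel.

Given a mark, the following random variables are called *late*: the variables $\tau,\xi,\zeta^+$ of the marked stage, all variables of subsequent stages, and the late variables of the marked inner channel. All other variables are *early*.

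LEMMA 4.2. *For each mark $\mu$ of a channel of level $j$, there are a closed set $E_\mu$, depending on the outcome, and a deterministic function $p_\mu(t)$ with the following properties.*

(a) *After the first quarter of the active interval, $E_\mu$ contains the support of $\chi$.*

(b) *Two outcomes with the same early variables give the same $V[D]$ outside the union of their sets $E_\mu$.*

(c) *For every $y$, and every $t$ before the last stage (every $t$ if $j=0$),*
$$\Pr\{(t,y)\in E_\mu\mid\text{early variables}\}\le p_\mu(t).$$
*For such $t$, the average of $p_\mu(t)$ over all marks is $O(T_1/T_{j+1})$.*

PROOF. At level $0$, take the whole space and $p_\mu=1$. For $j\ge1$, let $E_\mu$ be the union of three sets:

- $E^1$, the support of $\chi$ from the end of the marked stage onwards;
- $E^2$, the points of the marked stage with $\|y-\gamma\|\le2R$ and either $u\ge10$ or $y_1-\zeta_1\ge4R$;
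- $E^3$, the points of the marked stage with $4\le u\le11$ and $(t,y-\gamma(t))\in E^{\rm inner}$.

Part (a) is clear.

For (b), the two channels agree before the marked stage. After it, $V[D]=D$ outside $E^1$. Within it, for $u\le7$, the axes and cut-offs agree. The floors there agree outside the sets $E^3$, by induction or by plainness of the inner channels. For $u\ge7$ we have $\chi=a$ outside $E^2$, and $a$ depends only on the early anchor $\zeta$. If $u\ge11$, then $a=0$. If $7\le u\le11$, the floor equals $D_0$ outside $E^3$, by (a) for the inner channel. This proves (b).

For (c), consider first a stage after the marked one that is not the last. Both its anchors are random and late. The support of $a(t,\cdot)$ is the translate by $\zeta$ of a fixed set of volume $O(RZ^{k-1})$. One of the anchors has coefficient at least $1/2$ in $\gamma(t)$, so $\gamma(t)$ has density $O(T^{-k})$. By (4.1), the probability of $E^1$ is

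$$O(RZ^{k-1}/T^k)=O(R^{-2})=O(1/T_{j+1}).$$

Membership of $E^2$ forces $t-\tau\ge2R$. In that case $\gamma(t)$ equals

$$(1-\sigma(u-11))\big[\zeta+(t-\tau-R+h(R),\ \xi)\big]+\sigma(u-11)\zeta^+.$$

This random vector has density $O(1/(TZ^{k-1}))$. So the probability of $E^2$ is

$$O\big(R^k/(TZ^{k-1})\big)=O(1/T_j).$$

For $E^3$, condition also on $\tau,\xi,\zeta^+$ and use induction. The times $u\le11$ precede the last inner stage, and the inductive bound is uniform in $y$.

Let $p_\mu(t)$ be the sum of the applicable bounds. The last two occur only when $t$ lies in the marked stage. For fixed $t$, this holds for a fraction $O(T_j/T_{j+1})$ of the choices of that stage. The average is therefore

$$O(1/T_{j+1})+O(T_j/T_{j+1})\cdot O(1/T_j+T_1/T_j)=O(T_1/T_{j+1}).\qquad∎$$

It remains to coil a channel of level $J$ into a cube. Put $\Theta=T_{J+1}$. Choose $\varrho\asymp T_J$ so that $\chi$ is always supported in $\|y\|\le\varrho/2$. Let $N$ be the least even integer with $\varrho N^d\ge8\Theta$. Set $S=\varrho N$ and $M=4N^k$. By (4.1),

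$$\Theta\asymp S^{2d/(d+4)},\qquad MS\asymp\Theta,\qquad1\ll M\ll R_J\ll\varrho\ll S\ll\Theta.\tag{4.4}$$

Write $x=(\bar x,x_d)\in\mathbb R^k\times\mathbb R$, and let $H$ be a large absolute constant. As $N$ is even, the grid $H\varrho\{0,\dots,N-1\}^k$ has a Hamiltonian cycle. Start at the origin and rise vertically to height $2S$. Then go around this cycle $N$ times, rising uniformly by $H\varrho$ on each lap.

Nonconsecutive edges of this polygon are at least $H\varrho/2$ apart. Each corner turns through at most a right angle. Round each corner smoothly and convexly in its own plane, within distance $H\varrho/10$ of the corner. We obtain a unit speed curve $\Gamma$ of length at least $8\Theta$ with

$$\|\ddot\Gamma\|\le\frac1{10\varrho},\qquad\dddot\Gamma=O(\varrho^{-2}),\qquad\dot\Gamma_d\ge\frac1{2N^k}.$$

For large $H$, its normal tube of radius $3\varrho$ is embedded.

Let $n_1,\dots,n_k$ be the normal frame defined by $\dot n_i=-(\ddot\Gamma^Tn_i)\dot\Gamma$ and $n_i(0)=e_i$. Put

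$$\Phi(t,y)=\Gamma(t)+\sum_iy_in_i(t),\qquad0\le t\le8\Theta,\quad\|y\|\le3\varrho.$$

The vector $\partial_t\Phi$ is $\dot\Gamma$ times a factor in $[1/2,3/2]$. Thus $\Phi$ and $\Phi^{-1}$ have first derivatives $O(1)$ and second derivatives $O(1/\varrho)$. Moreover,

$$\partial_t(M\Phi_d)\ge1,\qquad0\le M\Phi_d-t=O(\Theta).\tag{4.5}$$

Take $K=[-S_1/2,S_1/2]^k\times[0,S_1]$, with $S_1\asymp S$ so large that $K$ contains the tube and $\partial K$ meets it only at $t=0$. Draw a channel of level $J$ with active interval $[S,S+8\Theta]$, and let $D(t)=\Theta+2t$. Define

$$G(t,y)=\sigma\Big(7-\frac t\Theta\Big)b\Big(\frac y\varrho\Big)(M\Phi_d-t)+\sigma\Big(5-\frac t\Theta\Big)(D-V[D]),$$

$$f(x)=Mx_d+\kappa_0\,\sigma\Big(2-\frac{2x_d}S\Big)\langle\bar x\rangle-G(\Phi^{-1}(x)).\tag{4.6}$$

The last term is taken to be zero outside the tube. The constant $\kappa_0>0$ is so small that the $x_d$-derivative of the middle term has modulus at most $1/4$ on $K$.

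LEMMA 4.3. *The function $f$ is smooth on $x_d\ge0$. For $\|x\|=O(S)$ it satisfies $\nabla f=O(S)$ and $\nabla^2f=O(1)$. There is a constant $\kappa_1>0$ such that every $\kappa_1$-stationary point in $K$ has the form $\Phi(t,y)$, with $4\Theta\le t\le5\Theta$ and $(t,y)\in\operatorname{supp}\chi$.*

PROOF. The function $G$ vanishes for $\|y\|\ge2\varrho$ and for $t\ge7\Theta$, so $f$ is smooth. Lemma 4.1, (4.4) and (4.5) give $\nabla G=O(R_J)$ and $\nabla^2G=O(1)$. The chain rule gives the bounds on $f$.

Consider interior points with $x_d>S$ that are not of the stated form. Outside the tube, $\nabla f=Me_d$. For $t<4\Theta$ and $\|y\|<\varrho$, we have $f\circ\Phi=V[D]-t-\Theta$, and Lemma 4.1 applies. At all other points of the tube, the second term of $G$ vanishes locally. There (4.5) gives $\partial_t(f\circ\Phi)\ge1$.

For $x_d\le S$ the tube is vertical, with $(t,y)=(x_d,\bar x)$, and the channel is plain. Every term of $f$ is radially nondecreasing in $\bar x$. Apart from the middle term of (4.6), the $x_d$-derivative equals $1-2b(\bar x/R_J)$ for $\|\bar x\|\le\varrho$ and is at least $1$ elsewhere. So either $|\partial f/\partial x_d|\ge1/4$, or the radial derivative has order $R_J$.

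Finally consider boundary points. On the bottom face, the direction $e_d$ has slope at most $-3/4$ when $\|\bar x\|\le R_J$. For larger $\|\bar x\|$, the direction $(-\bar x/\|\bar x\|,0)$ has slope at most $-\kappa_0/2$. At every other boundary point, $-e_d$ is feasible and has slope at most $-M+1/4$. ∎

THEOREM 4.4. *Let $d\ge9$ and $\nu>0$, and let $\epsilon$ be sufficiently small. Suppose that a randomised algorithm may request the value and all derivatives of a function at $Q$ points. Suppose that, for every smooth function on $[0,2]^d$ whose gradient and Hessian have norm at most $1$, it finds an $\epsilon$-stationary point of $[0,1]^d$ with probability at least $1/2$. Then*

$$Q\ge\epsilon^{-2d/(d+4)+\nu}.$$

*Consequently, for integers $d\ge9$, no algorithm achieves a smaller exponent in Theorem 3.6.*

PROOF. We first bound the probability of finding a $\kappa_1$-stationary point of the random function (4.6). Fix the algorithm's random choices, and count its output as one more query.

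Draw an outcome $\omega$ and, independently, a uniform mark $\mu$. Obtain $\omega'$ from $\omega$ by redrawing the late variables. Given $\mu$, the pair $(\omega,\omega')$ is exchangeable. Put

$$\hat E(\omega)=\Phi\big(E_\mu(\omega)\cap\{0\le t\le5\Theta,\ \|y\|\le\varrho\}\big).$$

By Lemma 4.2(b), the functions $f_\omega$ and $f_{\omega'}$ agree outside the closed set $\hat E(\omega)\cup\hat E(\omega')$. Hence all their derivatives agree there too.

Let $\mathcal A$ be the event that the run on $f_\omega$ queries a point of $\hat E(\omega')$. Let $\mathcal A'$ be the event with the roles exchanged. The queries in the run on $f_\omega$ depend on $\omega$ alone. Condition on $(\omega,\mu)$, apply Lemma 4.2(c), and then average over $\mu$. This gives

$$\Pr(\mathcal A)=\Pr(\mathcal A')=O\big((Q+1)T_1/\Theta\big).$$

If neither event occurs, the two runs coincide. Indeed, a first differing answer would occur at a point queried in both runs and lying in one of the two sets. The common output then lies outside $\hat E(\omega')$. By Lemmas 4.2(a) and 4.3, it is not $\kappa_1$-stationary for $f_{\omega'}$.

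The success probability is therefore $O((Q+1)T_1/\Theta)$. The same bound holds after averaging over the algorithm's random choices. Since $T_1\asymp\Theta^{q^{-J}}$, success probability $1/2$ requires

$$Q+1\ge\text{const}\cdot\Theta^{1-q^{-J}}.$$

Now rescale $K$ to $[0,1]^d$ and divide $f$ by a large constant multiple of $S_1^2$. By Lemma 4.3, the gradient and Hessian then have norm at most $1$ on $[0,2]^d$. The threshold $\kappa_1$ becomes a number of order $1/S$.

Increasing $s$ by one changes $S$ by a bounded factor. So we may choose $s$ such that this threshold exceeds $\epsilon$ and $S\asymp1/\epsilon$. By (4.4), $\Theta\asymp\epsilon^{-2d/(d+4)}$. Taking $J$ with $2q^{-J}<\nu$ proves the bound.

The last assertion follows from Markov's inequality and the reduction at the start of this section. ∎

## Conclusions

Under Assumptions H1–H3, an affine scaling interior method can drive the residual of [15] to zero without strict complementarity and without hypotheses on the iterates. Its expected cost has exponent $\alpha_d$. This exponent is optimal for $d\ge9$ by Theorem 4.4, and for $d=2$ by the lower bound in [3]. We have not determined the optimal exponent for $3\le d\le8$. The constants in the upper bound grow at least exponentially with $n$, so the result concerns fixed dimension. We make no claim about local superlinear convergence.
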